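# On learning and approximating the minimum consistent decision diagram with an unknown order of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take any regular ordered binary decision diagram (OBDD) of width $w$ on $n\le w^{O(1)}$ variables, redirect each transition at random with an arbitrarily small constant probability, and conceal the order of variables. We show that the resulting function is properly learnable in polynomial time from uniformly random examples alone. If $n$ is at most a small power of $w$, then the function is identified exactly, and the minimum consistent OBDD over all $n!$ orders is approximated within a constant ratio. For uniformly random diagrams this holds up to $n=w/\log^2 w$.

*Keywords:* Decision diagrams; Variable ordering; Approximation; PAC learning; Smoothed analysis

## 1. Introduction

The minimum consistency problem for OBDDs asks for a smallest OBDD that agrees with a given list of labeled assignments. It models both learning from examples and the simplification of a Boolean function with don't cares. In both applications the order of variables must be chosen along with the diagram, and a wrong choice can make the diagram exponentially larger.

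Each part of this task is hard in the worst case. Shimozono, Hirata and Shinohara [17] proved hardness of approximation within a polynomial ratio, for acyclic automata and for OBDDs with a fixed order. Chalermsook et al. [6] strengthened the bound for automata. Choosing the order is NP-hard even for a completely specified function [5], and even within any constant ratio [18]. Under a cryptographic assumption, learning is hard even with a known order and uniformly random examples [8]. The combination of a free order with an incompletely specified sample is the issue left open at the end of [17].

The known algorithms avoid this combination or restrict the width severely. Gavaldà and Guijarro [12] learn OBDDs with queries in a given order. Nakamura [15] treats an unknown order for width two. Bhargava et al. [4] find the order of a generic algebraic read-once program, but they need access to the polynomial itself and, for bounded individual degree, quasi-polynomial time. Angluin and Chen [2] learn random automata when final states are revealed. Cheng [7] recently learned them from labels alone, a problem discussed in [10]. In these two results the letters arrive in the order in which they are read.

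In this paper, we find the order and the diagram together from random examples. We use a smoothed model in the spirit of [19]. An adversary chooses the order and a regular diagram, and then a small constant fraction of the transitions is redirected at random. Every OBDD can be made regular at polynomial cost [14], and uniformly random diagrams are a special case of the model. Theorem 4 gives a polynomial-time proper learning algorithm. Theorem 10 gives, for sufficiently wide diagrams, exact identification and a constant approximation ratio against all orders. To our knowledge, neither result was known even for uniformly random diagrams.

The order is recovered backwards. We prove that the last variable not yet found has a detectable effect on the label once the later variables are taken into account. We also prove that no variable has a detectable effect across more than $O(\log w)$ missing ones. Together these facts confine the search to polynomially many sets. The idea of adding one variable at a time comes from Fourier learning [1,13]. The compression step follows the tensor-train decomposition [16] and the reconstruction of matrix product operators from short windows [3].

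## 2. Perturbed OBDD and minimum consistency problem

Inputs are in $\{0,1\}^n$, Boolean functions take the values $\pm1$, and $\log$ has base 2. Intervals such as $(i,j]$ consist of integers. The *distance* between two Boolean functions is the fraction of inputs on which they differ.

An *OBDD* is a branching program whose paths test variables in one common order, possibly skipping some. Its *size* is the number of inner nodes. For an assignment $\alpha$ to some variables, $f_\alpha$ is the resulting subfunction of $f$. In the smallest OBDD for $f$ with a given order, the nodes testing $x$ correspond to the distinct subfunctions that depend on $x$ and arise by fixing the variables before $x$ [21].

**Definition 1.** A *layered diagram* $M$ of length $n$ and width $w$ has layers $Q_0,\dots,Q_{n-1}$ of $w$ states each, a last layer $Q_n=\{-1,1\}$, an initial state in $Q_0$, and an order of the $n$ variables. Each state of $Q_{j-1}$ has a 0-transition and a 1-transition into $Q_j$. These transitions form *step* $j$, which reads the $j$th variable of the order.

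The diagram is *regular* if each state of $Q_1,\dots,Q_{n-1}$ is entered by exactly two transitions. It is a *permutation diagram* if, in addition, these two always have different labels.

The *$\sigma$-perturbation* of $M$ redirects each transition, independently with probability $\sigma$, to a uniformly random state of the layer that it enters.

For $\sigma=1$ we obtain the uniformly random diagram, and $M$ may then be taken to be a permutation diagram. The learning target $f$ is always the function of the perturbed diagram. It need not be close to the function of $M$. An *example* is a pair $(x,f(x))$ with $x$ uniform, and a *random sample* is a list of independent examples. The algorithm knows $n$, $w$ and $\sigma$, but neither $M$ nor its order.

**Definition 2** (MIN CON FREE-ORDER OBDD).

(i) An instance is a list of labeled assignments.

(ii) A solution is an OBDD, with any order, that agrees with the list.

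(iii) The measure, to be minimized, is the size of the OBDD.

In the analysis we name each variable by its position in the hidden order, so that step $j$ reads $x_j$. The algorithm does not know these names. For $q\in Q_j$, let $qu$ be the state reached from $q$ on the string $u$, and let $f_q$ be the function of $x_{j+1},\dots,x_n$ computed from $q$. Let $q_j$ be the state after $j$ steps on a uniform input, and let $\pi_j$ be its distribution.

Norms of functions of the input are $L^2$ norms under the uniform distribution. For a set $A$ of variables, $E_A$ is the conditional expectation given the variables in $A$. Write $\chi_I$ for the parity function on $I$, and $\hat f(I)=\mathbb E[f\chi_I]$. The *gain* of $j\notin A$ is
$$\Gamma(j\mid A)=\|E_{A\cup\{j\}}f\|^2-\|E_Af\|^2=\sum_{j\in I\subseteq A\cup\{j\}}\hat f(I)^2 .$$
It is monotone in $A$. We also put
$$\nu_j=\|f-E_{(j,n]}f\|^2,\qquad s_j=\nu_j-\nu_{j-1}=\Gamma(j\mid (j,n]).$$

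Asymptotic statements refer to $w\to\infty$ and are uniform in $M$. "With high probability" (w.h.p.) means with probability $1-o(1)$, and *negligible* means $w^{-\omega(1)}$. An *inverse polynomial* is $w^{-c}$ for a constant $c>0$.

## 3. Learnability and approximability with an unknown order

We begin with a simple lemma that explains why a condition such as regularity is imposed.

**Lemma 3.** *Let $\sigma<1/2$. Suppose that an algorithm with running time $n^c$ learns, with error $o(1)$ and with probability $1-o(1)$, the $\sigma$-perturbation of every layered diagram of length and width $n$. Then, for every fixed $k$, it learns in the same time every function that depends on only $k$ variables.*

**Proof.** Let each of the first $n-k$ steps send all states to one state, and let the last $k$ steps run a decision tree for the function. After perturbation, the expected number of reachable states in layer $n-k-1$ is at most $1/(1-2\sigma)$. Hence, with probability $\Omega(1)$, neither their transitions nor those of the tree are redirected. Conditioned on this event, the algorithm still fails with probability $o(1)$. □

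The best known algorithms for the latter problem take time $n^{\Omega(k)}$; see [20]. For regular diagrams this obstacle disappears.

**Theorem 4.** *Fix $0<\sigma\le1$ and $a\ge1$. There is an algorithm with running time $w^{O(1)}$ that has the following property. For every regular diagram of width $w$ and length $n\le w^a$, given examples of its $\sigma$-perturbation $f$, the algorithm w.h.p. outputs an OBDD at distance at most $w^{-a}$ from $f$.*

The probability is over the perturbation, the examples and the coins of the algorithm. Constants may depend on $\sigma$ and $a$.

**Proof.** We establish four properties of the perturbed diagram in Lemmas 5–8, and then give the algorithm. Put $\kappa=w^{-\sigma/8}$. Put $\rho=1/w$ if $M$ is a permutation diagram, and $\rho=2w^{-\sigma/2}$ otherwise.

**Lemma 5.** *Statements (a) and (b) fail with negligible probability, and (c) fails with probability $\exp(-w^{\Omega(1)})$. In (a) and (c), let $j<i<n$ and $i-j=O(\log w)$.*

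(a) *For a given string $u$ of length $i-j$, no state equals $qu$ for more than $\kappa w$ states $q\in Q_j$.*

(b) *For a given $j$ with $(n-j)\rho=O(1/\log^2w)$ and a given $y\in\{0,1\}^{n-j}$, each of the values $\pm1$ is taken by $f_q(y)$ for at least a $\sigma/4$ fraction of the states $q\in Q_j$.*

(c) *Let $\psi:Q_i\to[0,1]$ be determined by the steps after $i$. The mean of $\psi(qu)$, for uniform $q\in Q_j$ and uniform $u$, exceeds the mean of $\psi$ on $Q_i$ by at most $w^{-1/3}$.*

**Proof.** Each statement concerns the mean $Y$ of a $[0,1]$-valued function at the end of a walk from a uniform state of $Q_j$ to a layer $Q_i$. In (b) we have $i=n$, and the case $j=n$ is trivial. Let $p_k$ be the distribution of the walk in layer $k$, averaged over the perturbation. The averaged walk follows $M$ with probability $1-\sigma$ at each step, and otherwise jumps to a uniform state.

For $k<n$, the distribution $p_k$ is uniform in case (c), and also whenever $M$ is a permutation diagram. In general, count the start as a jump. The last $\lceil\frac12\log w\rceil$ steps contain no jump with probability at most $w^{-\sigma/2}$. Given a more recent last jump, at most $\sqrt w$ landing states lead to any one state of $Q_k$, by regularity. Thus $\max p_k\le\rho$.

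Expose the steps from last to first, one state at a time. Exposing the transitions of $r\in Q_k$ moves the conditional expectation of $Y$ within an interval of length $p_k(r)$. The Azuma–Hoeffding inequality gives
$$\Pr[\,|Y-\mathbb EY|>\lambda\,]\le2\exp\bigl(-2\lambda^2/((i-j)\rho)\bigr),$$
with $1/w$ in place of $\rho$ in case (c).

For (a), use the indicator of each state, $\mathbb EY\le\rho$ and $\lambda=\kappa/2$. For (b), use $\mathbb EY\ge\sigma/2$ and $\lambda=\sigma/4$. For (c), use $\lambda=w^{-1/3}$. □

For $d\in\{1,2\}$, let $T^{(d)}_{j,i}$ be the matrix whose rows are the $d$-element sets $p\subseteq Q_j$, whose columns are the $d$-element sets $z\subseteq Q_i$, and whose entries are $\Pr_u[pu=z]$. Both elements of a pair read the same uniform string $u$. They may merge, so a row can have sum less than 1. The next lemma says that the rows become almost proportional.

**Lemma 6.** *For every constant $b$ there is $L=O(\log w)$ such that w.h.p. all $2\times2$ minors of all matrices $T^{(d)}_{i-L,i}$, with $L\le i<n$, are at most $w^{-b}$ in absolute value.*

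**Proof.** Regularity is not used here. A $\sigma$-perturbation can be carried out in two stages, the second with any smaller rate. Conditioning on the first stage, we may assume $\sigma=1/B$ for an integer $B\ge2$.

Fix $i$ and two columns. Let $\Lambda_j(p_1,p_2)$ be the minor of $T^{(d)}_{j,i}$ with rows $p_1,p_2$, and let it be zero if either set has fewer than $d$ elements. Define
$$G_j(p_1,p_2,p_3,p_4)=\mathbb E[\Lambda_j(p_1,p_2)\Lambda_j(p_3,p_4)].$$
This function changes sign when $p_1$ and $p_2$ are exchanged. By bilinearity of minors and independence of the steps,
$$G_j(p_1,\dots,p_4)=\mathbb E\,G_{j+B}(p_1u_1,\dots,p_4u_4).$$
The last expectation is over four independent strings of length $B$ and the perturbation of these $B$ steps.

We generate this experiment with four groups of $d$ tokens. Group $k$ starts on $p_k$ and reads $u_k$. At each step, each token has a private coin with heads probability $1/B$ and a private uniform target. A transition in use takes the coin and target of the lowest-numbered token on it, and is redirected on heads.

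Let $\mathcal E$ be the following event. Groups 3 and 4 get no heads. Each token of groups 1 and 2 gets exactly one head, at a step where the letter of its group differs from the letters of all three other groups.

A token gets no heads with probability at least $1/4$, and exactly one with probability at least $1/e$. Given these counts, the heads of groups 1 and 2 fall in the first and second halves of the block, respectively, with constant probability. The letters then fit with probability at least $8^{-4}$. So $\Pr[\mathcal E]\ge c$ for an absolute constant $c>0$.

Exchange the strings, coins and targets of groups 1 and 2, keeping the starting sets. This preserves both the measure and $\mathcal E$. On $\mathcal E$, groups 3 and 4 follow unredirected transitions and are unaffected. Unless its group merges, a token of group 1 or 2 jumps exactly once, to its own target. Its final state then does not depend on its starting state.

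Consider an outcome in $\mathcal E$ and its image under the exchange. If group 1 or 2 merges in one of them, then $G_{j+B}$ vanishes there. Otherwise the final sets of these groups are exchanged, and the two values of $G_{j+B}$ cancel. Hence
$$\max|G_j|\le(1-c/2)\max|G_{j+B}|.$$
For $L$ a multiple of $B$, each minor therefore has second moment at most $(1-c/2)^{L/B}$. Markov's inequality and a union bound over at most $2nw^8$ minors finish the proof. □

Let $L_0$ be the value of $L$ for $b=3$. Summing minors over one column shows that any two rows of $T^{(1)}_{i-L_0,i}$ are within $1/w$ in $\ell_1$ distance. Together with Lemma 5(c) for indicator functions, this gives w.h.p.
$$\max_r\pi_i(r)\le2w^{-1/3}\qquad(L_0\le i<n).\tag{1}$$
Call $r\in Q_i$ *heavy* if $\pi_i(r)\ge1/(2w)$. A layer satisfying (1) has at least $w^{1/3}/4$ heavy states.

**Lemma 7.** *For every inverse polynomial $\eta$ there is $L=O(\log w)$ such that w.h.p. the following hold.*

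(a) *For all $L_0+L<i<n$ and all maps $\varphi$ from $Q_i$ to the unit ball of a Euclidean space,*
$$\mathbb E\|\varphi(q_i)\|^2\le w^3\,\mathbb E\|E_{[i-L,i]}\varphi(q_i)\|^2+\eta .$$

(b) *For all $j>L_0$, we have $\nu_j\le w^3s_j+\eta$.*

**Proof.** Write $\eta=w^{7-b}$, take $L$ from Lemma 6, and put $j=i-L$. Let $\mu,\mu'$ be nonnegative combinations of rows of $T^{(2)}_{j,i}$, each with total coefficient at most 1. By bilinearity, $|\mu(z)\mu'(z')-\mu(z')\mu'(z)|\le w^{-b}$. Write $\mu(X)=\sum_z\mu(z)X(z)$. For every $X$ with values in $[0,2]$, summation gives
$$|\mu(X)\mu'(1)-\mu(1)\mu'(X)|\le w^{4-b}.\tag{2}$$

For $k\in\{j-1,j\}$, run the diagram on a uniform input and on a copy whose first $k$ bits are resampled. Let $\mu_k(z)$ be the probability that the two states in layer $i$ form the pair $z$. Both $\mu_{j-1}$ and $\mu_j$ are combinations of the above kind. With $X(\{r,r'\})=\frac12\|\varphi(r)-\varphi(r')\|^2$, define
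$$v_k=\mu_k(X)=\mathbb E\|\varphi(q_i)-E_{(k,i]}\varphi(q_i)\|^2,\qquad m_k=\mu_k(1).$$
Since $m_j\le1$ and $v_j\ge v_{j-1}$, inequality (2) implies
$$v_j(m_j-m_{j-1})\le v_j-v_{j-1}+w^{4-b}.\tag{3}$$

We next bound $m_j-m_{j-1}$ from below. The number $m_k$ is the value of $v_k$ when $\varphi(r)$ is the coordinate vector $e_r$. Hence $m_j-m_{j-1}=\mathbb E_u\|\Delta_u\|^2$, where
$$\Delta_u=\tfrac12\sum_r\pi_{j-1}(r)(e_{r0u}-e_{r1u}),\qquad u\in\{0,1\}^L.$$
Fix $u$ and all steps except $j$, assuming (1) for layer $j-1$ and Lemma 5(a) for $u$. Except with negligible probability, at least $\ell=\lceil\log w\rceil$ of the 0-transitions from heavy states are redirected. Choose $\ell$ of them and fix all other targets. Then
$$\Delta_u=\xi+\sum_{k=1}^{\ell}c_ke_{r_k},$$
where $\xi$ is fixed, $c_k\ge1/(4w)$, and the $r_k$ are independent. Each $r_k$ takes any given value with probability at most $\kappa$.

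If $\|\Delta_u\|_\infty<1/(8w)$, then $\{r_1,\dots,r_\ell\}$ is exactly the set of coordinates where $\xi<-1/(8w)$. This has probability at most $(\ell\kappa)^\ell$, which is negligible. A union bound over $j$ and $u$ gives $m_j-m_{j-1}\ge1/(64w^2)$. By (3),
$$v_j\le w^3(v_j-v_{j-1})+\eta .$$
Adding $\mathbb E\|E_{(j,i]}\varphi(q_i)\|^2$ to both sides proves (a). Taking $\varphi(r)=f_r$ proves (b) for $j<n-L$.

For the remaining positions we prove the following.

*Claim.* If $j>L_0$ and $(n-j)\rho=O(1/\log^2w)$, then the probability that (1) holds and $s_j<w^{-3}$ is $O(w^{-1/6})$.

We have $s_j=\mathbb E_y\Delta_y^2$, where now
$$\Delta_y=\tfrac12\sum_r\pi_{j-1}(r)\bigl(f_{r0}(y)-f_{r1}(y)\bigr).$$
Fix $y$ and all steps except $j$, assuming (1) for layer $j-1$ and Lemma 5(b). The signs in this sum are independent, and each takes either value with probability at least $\sigma^2/4$. So each can be generated by using a fair sign with probability $\sigma^2/2$. Except with negligible probability, there are $\Omega(w^{1/3})$ fair signs with coefficients at least $1/(4w)$.

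By Erdős's inequality [9], a sum of $N$ independent fair signs with coefficients at least $\gamma$ lies in a given open interval of length $2\gamma$ with probability $O(N^{-1/2})$. Thus $|\Delta_y|<1/(4w)$ with probability $O(w^{-1/6})$. By Markov's inequality, except with probability $O(w^{-1/6})$, at least half of the strings $y$ have $|\Delta_y|\ge1/(4w)$. This proves the claim.

Apply the claim to the last $L+1$ positions. Since $\nu_j\le1$, statement (b) follows. □

The next lemma limits the errors that the algorithm can make about the order. It holds for all sets $A$ at once, so $A$ may depend on $f$.

**Lemma 8.** *For every inverse polynomial $\theta$ there is $H=O(\log w)$ such that w.h.p. the following holds for all $A$ and all $j\notin A$. If at least $H$ variables in $(j,j+\log^2w]$ lie outside $A$, then $\Gamma(j\mid A)\le\theta$.*

**Proof.** Let $Z$ be the set of these missing variables. There are at most $n2^{\log^2w}$ choices of $(j,Z)$. Apart from the single event of Lemma 6, each estimate below fails with probability $\exp(-w^{\Omega(1)})$. So it suffices to treat one choice.

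For $q\in Q_k$, let $\Phi_k(q)$ be $f_q$ averaged over the variables in $Z$. Let $c_k$ be its mean over $Q_k$, and put
$$v_k=\operatorname{avg}_q\|\Phi_k(q)-c_k\|^2,\qquad D_k=\max_{q,q'}\|\Phi_k(q)-\Phi_k(q')\|^2 .$$
Then $v_k\le D_k\le4$ and $D_{k-1}\le D_k$. Monotonicity of the gain gives $\Gamma(j\mid A)\le D_j/4$.

Let $k<n$ and fix the steps after $k$. For $q\in Q_{k-1}$, put $\alpha_q=\Phi_k(q0)-c_k$ and $\beta_q=\Phi_k(q1)-c_k$. We have $v_{k-1}\le\operatorname{avg}_q\|\Phi_{k-1}(q)-c_k\|^2$. The terms of this average are
$$\tfrac12(\|\alpha_q\|^2+\|\beta_q\|^2)\ \text{ if }k\notin Z,\qquad \tfrac14\|\alpha_q+\beta_q\|^2\ \text{ if }k\in Z .$$
They are independent and lie in $[0,D_k]$.

By regularity, the average of the first expression has expectation $v_k$. A redirected $\alpha_q$ or $\beta_q$ has mean zero, so the average of $\langle\alpha_q,\beta_q\rangle$ has expectation at most $(1-\sigma)^2v_k$. The average of the second expression therefore has expectation at most $(1-\sigma/2)v_k$. Hoeffding's inequality gives
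$$v_{k-1}\le\bigl(1-\tfrac\sigma2\mathbf 1_{k\in Z}\bigr)v_k+w^{-1/3}D_k.\tag{4}$$

For $q\in Q_{k-L_0}$, convexity gives
$$\|\Phi_{k-L_0}(q)-c_k\|^2\le\mathbb E_u\|\Phi_k(qu)-c_k\|^2 .$$
By the choice of $L_0$, replacing $q$ by a uniform state changes the right side by at most $D_k/w$. Lemma 5(c) then bounds it by $v_k+2w^{-1/3}D_k$. Consequently,
$$D_{k-L_0}\le4v_k+8w^{-1/3}D_k.\tag{5}$$

Start at layer $\min(n-1,\max Z)$ and move backwards. Apply (4) until $\lceil(2/\sigma)\ln w\rceil$ members of $Z$ have been passed, and then apply (5). At most $\log^2w$ error terms arise from (4), so this stage multiplies $D$ by at most $w^{-1/4}$. It passes $O(\log w)$ members of $Z$. A constant number of stages brings $D$ below $\theta$, and we choose $H$ to leave room for them. □

We now describe the algorithm. Its parameters are chosen in this order: an inverse polynomial $\theta$, the number $H$ of Lemma 8, an inverse polynomial $\eta\le\theta/(8n)$, and the number $L$ of Lemma 7. Put $t=2H+L+1$ and $\zeta=\eta/w^2$.

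The algorithm maintains a set $S$ of variables and an orthonormal basis of a space $V$ of functions of $S$, with $\dim V\le w2^H$. Let $\Pi$ be the operator that projects onto $V$ separately for each assignment to the other variables. Initially $S$ is empty and $V$ consists of the constants, so $\Pi$ is the identity.

Let $A$ be a set of $O(\log w)$ variables outside $S$. The function $E_{S\cup A}\Pi f$ has coefficients $\mathbb E[f\chi_Iv]$ in the orthonormal system $\chi_Iv$, where $I\subseteq A$ and $v$ is a basis element of $V$. One example estimates a coefficient with variance at most 1. By Chebyshev's inequality, polynomially many fresh examples estimate $E_{S\cup A}\Pi f$ within $\zeta$, with any inverse polynomial failure probability.

We estimate gains by differences of the squared norms of these estimates. A variable $j$ is *visible from $A$* if the estimate of $\Gamma(j\mid S\cup A)$ is at least $3\theta$. One round consists of three operations.

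1. Starting from $A=\emptyset$, generate all sets obtained by adding, at most $t$ times, a variable visible from the current set. Let $W$ be the union of the generated sets of size at most $H$. Let $U$ be the union of all generated sets. If at most $t+L_0$ variables lie outside $S$, let $U$ instead consist of all of them.

2. Compute an estimate $g$ of $E_{S\cup U}\Pi f$. Stop if at most $2H+L_0$ variables lie outside $S$. Also stop if $\|g\|^2\ge1-6w^3\theta$; we call this the *early stop*. On stopping, return $S^*=S\cup U$ and $h=\operatorname{sign}g$.

3. Arrange the coefficients of $g$ in a matrix. Its rows are the parities on $U\setminus W$, and its columns are the functions $\chi_Iv$ with $I\subseteq W$. Replace $S$ by $S'=S\cup W$. Replace $V$ by the span $V'$ of the top $w2^H$ right singular vectors, or of all of them if there are fewer.

Let $S_0,S_1,\dots$ be the successive values of $S$, continued by $S^*$ after the stop. The algorithm also returns the family
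$$\mathcal F=\{S^*\setminus R:\ S_k\subseteq R\subseteq S_{k+2}\text{ for some }k\}.$$
Its members are the candidate prefixes of an order.

**Lemma 9.** *W.h.p. the algorithm runs in polynomial time, $\mathcal F$ contains $[1,j]\cap S^*$ for every $0\le j\le n$, and $h$ is within distance $8w^3\theta$ of $f$.*

*If $s_j\ge4\theta$ for all $j>L_0$, the early stop can be omitted. Then, in addition, $S^*=[1,n]$, the distance is at most $3n\eta$, and each $P\in\mathcal F$ satisfies $[1,j]\subseteq P\subseteq[1,j+5H+L_0]$ for some $j$.*

**Proof.** Assume the conclusions of Lemmas 7 and 8, and that all estimates are within $\zeta$. We show that after $k$ rounds there is an $i$ such that
$$(i+H,n]\subseteq S\subseteq(i,n],\qquad\|f-\Pi f\|^2\le2k\eta.\tag{6}$$
This holds initially with $i=n-H$.

The projection $\Pi$ commutes with $E_{S\cup A}$. So (6) implies that $\|E_{S\cup A}f\|^2$ is estimated within $2n\eta+3\zeta\le\theta/2$. A variable with gain at least $4\theta$ is therefore visible, and one with gain at most $\theta$ is not.

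Let $j_1>j_2>\cdots$ be the positions outside $S$, and let $|A|\le t$. At most $H+t$ members of $S\cup A$ lie in $[1,i+H]$. Hence, if $H$ positions outside $S\cup A$ exceed $j$, the nearest $H$ of them lie in $(j,j+2H+t]$. Lemma 8 then shows that $j$ is not visible. Thus every variable visible from $A$ is among $j_1,\dots,j_{|A|+H}$. It follows that
$$W\subseteq\{j_1,\dots,j_{2H}\},$$
and that at most $2^{t+H}$ sets are generated.

Conversely, call $j$ *strong* if $s_j\ge4\theta$. If $j_1,\dots,j_m$ are strong and $m\le t$, then $\{j_1,\dots,j_m\}$ is generated, by monotonicity of the gain.

Suppose the early stop is in use. If at most $t+L_0$ variables lie outside $S$, then $S\cup U=[1,n]$ and the algorithm stops. Otherwise $j_t>L_0$. If some $j_m$ with $m\le t$ is not strong, take the least such $m$. Then $S\cup U\supseteq(j_m,n]$, and Lemma 7(b) gives $\nu_{j_m}\le5w^3\theta$. Again the algorithm stops.

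So in either version, a round that does not stop satisfies $W\supseteq\{j_1,\dots,j_H\}$. Moreover, $U$ contains $j_1,\dots,j_t$ or all variables outside $S$.

Put $i'=j_{2H+1}$. Since $j_{H+1}\le i$, the positions from $j_{H+1}$ downwards are consecutive. Hence $(i'+H,n]\subseteq S'\subseteq(i',n]$. We also have $S'\supseteq(i,n]$ and $i'\ge i-2H$.

A subfunction of $f$ on $S'$ is determined by $q_{i'}$ and at most $H$ further bits. The rows of the exact coefficient matrix in operation 3 are linear combinations of projections of these subfunctions. That matrix therefore has rank at most $w2^H$, and its estimate is within $\zeta$ in Frobenius norm. Let $\Pi'$ be the projection belonging to $(S',V')$. Optimality of the truncated singular value decomposition gives
$$\|E_{S\cup U}(\Pi-\Pi')f\|\le2\zeta .$$

If $S\cup U=[1,n]$, this already bounds $\|(\Pi-\Pi')f\|$. Otherwise $S\cup U\supseteq[i'-L,n]$ and $i'-L=j_t>L_0$. The operator $\Pi-\Pi'$ is an orthogonal projection acting only on variables after $i'$. We can thus apply Lemma 7(a) to $\varphi(q)=(\Pi-\Pi')f_q$ on $Q_{i'}$. In both cases,
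$$\|(\Pi-\Pi')f\|^2\le4w^3\zeta^2+\eta\le2\eta .$$
The range of $\Pi'$ lies in that of $\Pi$, so the squared errors add. This proves (6) for the next round. Each round enlarges $S$, so there are at most $n$ rounds.

At the stop,
$$\|f-g\|^2\le\|f-E_{S^*}f\|^2+2n\eta+\zeta^2 .$$
The first term is at most $7w^3\theta$ at an early stop, and is zero otherwise. Since $\Pr[h\ne f]\le\|f-g\|^2$, the distance bounds follow.

For a given $j$, either $S^*\subseteq(j,n]$, or there is a largest $k$ with $S_k\subseteq(j,n]$. In the second case, $S'\supseteq(i,n]$ shows that $S_{k+2}$ contains $(j,n]\cap S^*$. So $[1,j]\cap S^*\in\mathcal F$ in both cases. The last assertion of the lemma follows from (6), the bound $i'\ge i-2H$, and the stopping rule.

Finally, a basis function is evaluated by multiplying at most $n$ matrices of polynomial size with bounded entries. Operation 3 needs only an approximately optimal subspace. Polynomially many bits of precision therefore suffice. We abort any run that exceeds the resulting time bound. □

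To complete the proof of Theorem 4, we turn $h$ into an OBDD. Take $\theta=w^{-2a-7}$, so that $h$ is within $\beta=w^{-2a-3}$ of $f$.

For each $P\in\mathcal F$, draw $N=\lceil w/\beta\rceil$ uniform assignments to $P$ as *centers*. Put every assignment $\alpha$ into the *cell* of the center whose subfunction of $h$ is nearest to $h_\alpha$, breaking ties by index. Distances are measured on a fixed random list of $O((n+w)/\beta^2)$ completions. By Hoeffding's inequality, w.h.p. all of them are correct within $\beta$. The *cost* of $P$ is the mean distance from $h_\alpha$ to the subfunction at its center.

Let $P=[1,j]\cap S^*$. Since $h$ depends only on $S^*$, we may regard assignments to $P$ as assignments to $[1,j]$. For uniform $\alpha$, some center reaches the same state as $\alpha$, except with probability $\sum_q\pi_j(q)(1-\pi_j(q))^N\le\beta$. The first such center is uniform among the assignments reaching that state, and has the same subfunction of $f$. By the triangle inequality, the expected cost of $P$ is $O(\beta)$.

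Estimate all costs within $\beta$. A shortest-path computation finds a cheapest chain in $\mathcal F$ from $\emptyset$ to $S^*$ that adds one variable at a time. By Lemma 9 and Markov's inequality, its total cost is w.h.p. at most $nw\beta$.

The cells along this chain are the nodes of our OBDD. At each level, draw $\lceil N/\beta\rceil$ fresh uniform assignments, and let the first one in each cell represent it. From a cell with representative $\alpha$, reading the next variable $x=c$ leads to the cell of $(\alpha,x=c)$. A cell of the last level outputs the value of $h$ at its representative. Unrepresented cells reject; their expected total measure is at most $\beta$ per level.

Average over the representatives and a uniform input. Apart from the runs already rejected, the assignment arriving at each level is uniform, and so is the representative that replaces it. Both are independent of the unread bits. The replacement therefore changes the value of $h$ with probability at most twice the cost of that level. Summing over levels, the expected distance of the OBDD from $f$ is $O(nw\beta)=O(w^{-a-2})$. Markov's inequality proves the theorem. □

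When the width is large compared with the length, we obtain an approximation algorithm for Definition 2.

**Theorem 10.** *Fix $0<\sigma\le1$. Let $M$ be a regular diagram with $n\le w^{\sigma/2}/\log^2w$, or a permutation diagram with $n\le w/\log^2w$. There are a constant $C$ and a polynomial-time algorithm, both depending only on $\sigma$, with the following property. Given a random sample of at least $w^C$ examples of the $\sigma$-perturbation $f$, the algorithm w.h.p. outputs an OBDD that*

(i) *computes $f$ exactly;*

(ii) *is no larger than the smallest OBDD for $f$ with the hidden order;*

(iii) *is at most $C$ times as large as every branching program consistent with the sample.*

*In particular, it approximates* MIN CON FREE-ORDER OBDD *on this sample within ratio $C$.*

**Proof.** If $n=O(\log w)$, the sample w.h.p. contains the whole truth table. An optimal order can then be found in time $O(n^23^n)$ [11], and an OBDD built from the table. For (iii) with general branching programs, and for the rest of the proof, we assume $n\ge C_0\log w$ with a large constant $C_0$; for smaller $n$, statement (iii) is to be read with "OBDD" in place of "branching program", and holds with ratio 1.

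By hypothesis $n\rho=O(1/\log^2w)$, so Lemma 5(b) applies to every layer. The claim in Lemma 7 gives $s_{L_0+1}\ge w^{-3}$ w.h.p., and hence
$$\nu_j\ge w^{-3}\qquad(j>L_0).\tag{7}$$
With $\theta=w^{-7}$, Lemma 7(b) now gives $s_j\ge4\theta$ for all $j>L_0$. So the second part of Lemma 9 applies.

We need a set of transitions that can be withheld while many states remain reachable. Put $B=\lceil4/\sigma\rceil+1$. Call a step $j<n$ *marked* if $B$ divides $j$, and call its 1-transitions *spare*. From a given state $r$, read 0 at marked steps and uniform bits elsewhere. Let $p_j$ be the resulting distribution, and put $Y_j=w\sum_qp_j(q)^2$. Then $1\le Y_j\le w$, and $p_j$ has support of size at least $w/Y_j$.

Each transition shares its target in $M$ with exactly one other transition. If the transitions $e$ of step $j$ carry probabilities $c_e$, then, given the earlier steps,
$$\mathbb E\sum_qp_j(q)^2\le\bigl(1+(1-\sigma)^2\bigr)\sum_ec_e^2+\frac1w .$$
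Thus $\mathbb EY_j\le(1-\sigma/2)Y_{j-1}+1$ at an unmarked step, and $\mathbb EY_j\le2Y_{j-1}+1$ at a marked one. The values $Y,Y'$ just before two consecutive marked steps therefore satisfy $\mathbb EY'\le Y/2+B$, given the past.

Call a marked step *rich* if $Y\le4B$ just before it. At such a step, at least $w/(4B)$ source states are reachable from $r$ without spare transitions. We have $\mathbb EY'\le3BY$ at a rich step, and $\mathbb EY'\le\frac34Y$ otherwise. If $R$ of $m$ consecutive periods begin with a rich step, iteration gives $\mathbb E(4B)^{-R}\le w(3/4)^m$. Hence, for a constant $c>0$,
$$\Pr[R<cm]\le we^{-cm}.\tag{8}$$

**Lemma 11.** *There is an inverse polynomial $\tau$, independent of $\eta$, such that w.h.p. the following hold in every layer $Q_j$.*

(a) *Every reachable state $q$ has $\pi_j(q)\ge\tau$.*

(b) *Any two different functions $f_q,f_{q'}$ are at distance at least $\tau$.*

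**Proof.** Let $\ell$ be a sufficiently large constant multiple of $\log w$, and put $\tau=2^{-\ell-1}/w$.

(a) The case $j\le\ell$ is immediate, and the case $j=n$ follows from the bound below for $j=n-1$. Otherwise fix $q\in Q_j$, and let $r$ be a most likely state of layer $j-\ell$. Fix all transitions except the spare ones in steps $(j-\ell,j]$. By (8), except with probability $w^{-4}$, there are $\Omega(\ell)$ rich steps in this range.

Expose the spare transitions backwards. If $q$ is reachable, every earlier layer has a state that leads to $q$. At a rich step, at least $w/(4B)$ spare transitions have sources reachable from $r$. Each hits such a state with probability at least $\sigma/w$, so some transition does so with probability $\Omega(1)$. Thus, except with probability $O(w^{-4})$, the state $q$ is either unreachable or reachable from $r$. In the latter case $\pi_j(q)\ge2^{-\ell}/w$. Take a union bound over all states.

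(b) We may assume $n-j>\ell$. Fix $q,q'\in Q_j$ and a string $y\in\{0,1\}^n$. At each step $k$, fix the transitions labeled $y_k$. They determine $f_r(y_{k+1}\cdots y_n)$ for all $r\in Q_k$, and we may assume Lemma 5(b) for all these strings.

Expose the other transitions of steps $j+1,\dots,j+\ell$ in forward order. Before step $k$, choose a string $v$ of length $k-1-j$ with $qv\ne q'v$. If none exists, then $f_q=f_{q'}$. Otherwise, with probability at least $\sigma^2/4$, the string $v\,(1-y_k)\,y_{k+1}\cdots y_n$ distinguishes $f_q$ from $f_{q'}$.

So the probability that $f_q\ne f_{q'}$ and all $\ell$ trials fail is $O(w^{-4})$. Apply Markov's inequality over $y$. Except with probability $O(w^{-4})$, either $f_q=f_{q'}$, or for at least half of the strings $y$ they differ on some string ending in $y_{j+\ell+1}\cdots y_n$. Their distance is then at least $2^{-\ell-1}$. There are at most $w^3$ pairs of states. □

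We return to the theorem. Put $K=5H+L_0$ and $\tau'=\tau2^{-K}$. Each $P\in\mathcal F$ lies between $[1,j]$ and $[1,j+K]$ for some $j$. By Lemma 11, each subfunction obtained by fixing $P$ occurs with probability at least $\tau'$, and different subfunctions are at distance at least $\tau'$. Also $|\mathcal F|\le(n+1)2^K$. None of these bounds depends on $\eta$.

For each $P\in\mathcal F$, draw $\lceil w/\tau'\rceil$ random assignments and equally many random completions. W.h.p. the assignments represent all subfunctions, and the completions distinguish all different ones. Evaluate $h$ on all these combinations. Whenever $P\cup\{x\}\in\mathcal F$, also extend each assignment by both values of $x$, and evaluate it on the completions drawn for $P\cup\{x\}$.

The number of evaluations is bounded by a polynomial independent of $\eta$. Each evaluation point is uniform, up to one fixed bit. For a small enough inverse polynomial $\eta$, w.h.p. $h$ agrees with $f$ on all of them.

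We then know, for each such pair $(P,x)$, all subfunctions and their two successors. Give the pair a length equal to the number of subfunctions with different successors. A shortest chain through $\mathcal F$ yields an OBDD for $f$ whose size is the length of the chain. The hidden order is one of these chains. This proves (i) and (ii), and shows that the output has size at most $nw$.

For (iii), we show that every consistent branching program has size $\Omega(nw)$. First, w.h.p.,
$$\text{at most }2\kappa w\text{ states of }Q_j\text{ compute the same function}\qquad(L_0<j<n-L).\tag{9}$$
Indeed, suppose $q\ne q'$ and $f_q=f_{q'}$. Apply (2) to $\mu_j$ and to the row $\mu'$ of $\{q,q'\}$, with $X(\{r,r'\})=\frac12\|f_r-f_{r'}\|^2$. We have $\mu'(X)=0$ and $\mu_j(X)=\nu_j$. By (7), $\mu'(1)\le w^{7-b}=\eta\le\frac12$. So at least half of the strings of length $L$ merge $q$ and $q'$. Averaging Lemma 5(a) over these strings gives (9).

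Let $J$ be the set of redirected spare transitions in steps $L_0<j<n-L$ whose sources are reachable from the initial state without spare transitions. By (8) and Chernoff's bound, w.h.p. $|J|=\Omega(nw)$. Fix $J$, all transitions outside $J$, the unlabeled sample, and the coins of the algorithm. The targets of $J$ remain independent and uniform.

For a given function $f^*$, the equation $f=f^*$ prescribes the function computed at the target of each transition in $J$. This is because a string leading to its source is already fixed. Exposing the targets from the last step to the first gives
$$\Pr[f=f^*\text{ and (9) holds}]\le(2\kappa)^{|J|}=w^{-\Omega(nw)}.$$

Every branching program labels the fixed sample, and so determines a function $f^*$ that our algorithm outputs on those labels. If the program is consistent with the true labels and the algorithm succeeds, then $f=f^*$. For $s\le nw$ there are $w^{O(s)}$ branching programs of size at most $s$. A union bound with $s=c'nw$, for a small constant $c'>0$, shows that w.h.p. none of them is consistent. This proves (iii). □

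Taking $\sigma=1$ gives the average-case statement.

**Corollary 12.** *A uniformly random layered diagram of width $w$ and length $n\le w^{O(1)}$, with an unknown order, is w.h.p. properly learnable in polynomial time under the uniform distribution. If $n\le w/\log^2w$, then w.h.p. its function is identified exactly from a random sample of polynomial size, and* MIN CON FREE-ORDER OBDD *is approximated on that sample within an absolute constant ratio.*

## 4. Conclusion

We have shown that an unknown order and an incomplete sample can be handled together once a regular diagram is slightly perturbed. This contrasts with the worst-case ratio $N^{1/21-\varepsilon}$ of [17] for samples of size $N$, which holds even when the order is given. By Lemma 3, dropping the condition on the diagram altogether would give a fixed polynomial time bound for learning functions of $k$ relevant variables, for every constant $k$.

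The exponents of our running times are large and depend on $\sigma$. We have not tried to optimize them. The algorithm of Theorem 10 finds the best order only among those whose prefixes lie in $\mathcal F$. Whether the exact minimum over all orders can be found in polynomial time in this model remains open.
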